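\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\W}{\mathbf{W}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lt}{\Lambda_{1/\tau}}
\newcommand{\gap}{\mathrm{gap}}

\title{Sharp Width Requirements of Gradient Methods\\ for Shallow Neural Networks}
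\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel-free risk bounds for least-squares training of shallow neural networks (SNNs) currently require a width $m\gtrsim(\eta T)^3$, where $\eta$ is the step size and $T$ the number of iterations. We determine the width that is needed in the worst case. For gradient descent (GD) we prove a dimension-free oracle inequality that holds at every width, with high probability and in expectation, and we match its finite-width terms by lower bounds. For targets within constant distance of the initialization, the width giving the rate $n^{-1/2}$ drops from $n^{3/2}$ to $n$ in general, to $\sqrt n$ for well-specified models, and to $\sqrt n\log^4n$ for $\tanh$ networks even under misspecification. The width giving the noiseless rate $n^{-1}$ drops from $n^3$ to $n$. All these exponents are optimal, and stochastic gradient descent (SGD) attains them too. The main step is to show that GD is an approximate regularized risk minimizer at any width, with an error governed by the correlation between a residual and the curvature of one neuron.
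\end{abstract}

\section{Introduction}

Gradient methods train neural networks that predict well, although the training objective is nonconvex. Most explanations assume a very wide network, so that training stays close to a kernel method \cite{jacot}. It is therefore important to know how much of this width is needed by the algorithm and how much only by the proof.

Richards and Kuzborskij \cite{rk} gave a kernel-free analysis of GD for SNNs with a smooth activation and the square loss. With $n$ examples, it bounds the excess risk by
\begin{equation}\label{target}
O\Big(\frac{\eta TL^*}{n}+\Lambda_{\frac1{\eta T}}\Big),
\end{equation}
where $L^*$ is the best risk of a network and $\Lambda_\lambda$ is a regularized approximation error. They assume $m\gtrsim(\eta T)^5$. Lei, Jin and Ying \cite{ljy} lowered this to $m\gtrsim(\eta T)^3$ and covered SGD. Wang et al.\ \cite{wang} removed a side condition of \cite{ljy} on the risks of the GD iterates, but kept the cubic width for this model. In \cite{ljy} it is asked whether the cubic condition can be weakened, or made independent of $T$. We study the following quantitative form of that problem.

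\begin{quote}
\centering\emph{What excess risk do gradient methods guarantee at a given width, and from which width on does \eqref{target} hold?}
\end{quote}

Our answer has four parts.
\begin{enumerate}[1.]
\item We prove an oracle inequality for GD with no condition on $m$. It yields \eqref{target} once $m$ exceeds a constant multiple of $(\eta T)^2(\A+\Lambda_{1/(\eta T)})$, where $\A\le L^*$ measures misspecification. Label noise does not enter this threshold. The inequality covers $\eta T$ up to order $n/\log^3n$. A separate stability argument covers $\eta T$ up to order $n$, with $\A$ replaced by $L^*$.
\item For $\tanh$ networks, and for sigmoid networks with balanced output signs, we remove $\A$ from the threshold at the cost of a factor $\log^4m$.
\item We obtain the same width exponents for SGD with $n$ gradient evaluations.
\item We prove lower bounds that hold for every sample, step size and stopping time. They show that none of the exponents can be improved.
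\end{enumerate}

Section~\ref{sec:work} reviews earlier results and Section~\ref{sec:setup} fixes the setting. The theorems are in Section~\ref{sec:main} and the ideas behind them in Section~\ref{sec:idea}. Section~\ref{sec:end} lists what remains open. The appendices contain the full proofs.

\section{Related Work}\label{sec:work}
Two lines of research bear on our results.

\smallskip\noindent\textbf{Stability and generalization.}
Stability was turned into generalization bounds in \cite{be} and applied to SGD in \cite{hrs}. The on-average model stability of \cite{ly} gives bounds that shrink with the training error. Weak convexity brought these tools to two-layer networks \cite{rr,rk}, and \cite{ljy,wang} are the sharpest results we know in our setting. Taheri and Thrampoulidis \cite{tt} showed that polylogarithmic width can suffice for logistic-type losses on separable data. They let the weak convexity, and the expansion of a gradient step, depend on the current loss. We borrow this idea in our two stability proofs. Their theorems need $|\ell'|\lesssim\ell$, which fails for the square loss, and our lower bounds show that regression needs polynomial width.

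\smallskip\noindent\textbf{Generalization analysis of neural networks.}
Analyses through the neural tangent kernel (NTK) give regression rates at polynomial width for shallow \cite{nm,cgs} and deep \cite{zhou} networks. The closest is by Nguyen and M\"ucke \cite{nm}, which we discuss in Remark~\ref{rem:ntk}. Boix-Adser\`a and Littwin \cite{bl} found the tight scaling for the NTK approximation of square-loss gradient flow. In our normalization it corresponds to $m\asymp(\eta T)^2$, and most of our thresholds lie below it. Uniform bounds in terms of the distance from initialization appear in \cite{dg,lx}. Our Lemma~\ref{lem:rad} is of this type. It uses the fixed output weights to avoid logarithms, and it also treats the Taylor remainder of the network. For convex objectives, the link between early stopping and regularization through a basic inequality is classical; see \cite{paik} for a recent account. Theorem~\ref{thm:opt} is a nonconvex version of that inequality.

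\section{Problem Setup}\label{sec:setup}
Let $S=\{\z_i=(\x_i,y_i)\}_{i=1}^n$, with $n\ge3$, be drawn independently from a distribution $P$ on $\R^d\times\R$. We write $Pg$ and $P_ng$ for the population and sample means of a function $g$. The model is
\[
f_\W(\x)=\sum_{k=1}^m\mu_k\sigma(\langle\w_k,\x\rangle),\qquad \W=(\w_1,\dots,\w_m)\in\R^{d\times m},
\]
with fixed $\mu_k\in\{\pm m^{-1/2}\}$. The residual is $r_\W(\z)=f_\W(\x)-y$ and the loss is $\ell(\W;\z)=\frac12r_\W(\z)^2$. The population and empirical risks are $L(\W)=\frac12Pr_\W^2$ and $L_S(\W)=\frac12P_nr_\W^2$. With $f_\rho(\x)=\E[y|\x]$, put
\[
L^*=\inf_\W L(\W),\qquad\Ex(\W)=L(\W)-L^*,\qquad\A=\inf_\W\tfrac12P(f_\W-f_\rho)^2 .
\]
Then $0\le\A\le L^*$ and $\frac12P(f_\W-f_\rho)^2=\A+\Ex(\W)$. We call the problem \emph{well specified} if $\A=0$ and \emph{noiseless} if $L^*=0$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $a\vee b=\max\{a,b\}$.

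\begin{definition}[Gradient Descent]
From a fixed $\W_0$, GD sets $\W_{t+1}=\W_t-\eta\nabla L_S(\W_t)$.
\end{definition}
\begin{definition}[Stochastic Gradient Descent]
From a fixed $\W_0$, SGD sets $\W_{t+1}=\W_t-\eta\nabla\ell(\W_t;\z_{i_t})$, with $i_0,i_1,\dots$ independent and uniform on $\{1,\dots,n\}$.
\end{definition}

The next three assumptions are those of \cite{ljy}.
\begin{assumption}[Activation]\label{a1}
$\sigma$ is twice differentiable, with $|\sigma|\le B_0$, $|\sigma'|\le B_1$ and $|\sigma''|\le B_2$.
\end{assumption}
\begin{assumption}[Data and initialization]\label{a2}
On the support of $P$ we have $\|\x\|\le C_x$, $|y|\le C_y$ and $\ell(\W_0;\z)\le C_0$.
\end{assumption}
Let $R_\U=1\vee\|\U-\W_0\|$, and let $\W^*_\lambda$ attain
\[
\Lambda_\lambda=\min_\U\big\{\Ex(\U)+\lambda R_\U^2\big\}\in[\lambda,C_0+\lambda].
\]
Truncating at $1$ builds in the convention $\|\W_\lambda^*-\W_0\|\ge1$ of \cite{ljy}. It changes $\Lambda_\lambda$ by at most $\lambda$.
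\begin{assumption}[Regularity]\label{a3}
For some $\alpha\in(0,1]$ and $c_\alpha>0$, we have $\Lambda_\lambda\le c_\alpha\lambda^\alpha$ for all $\lambda\in(0,1]$.
\end{assumption}
One further assumption is optional. It concerns only the architecture.
\begin{assumption}[Analytic and balanced network]\label{a4}
For some $K\ge1$, we have $\|\sigma^{(p)}\|_\infty\le(Kp)^p$ for all $p\ge1$. Moreover, $\sigma$ is odd or $|\sum_k\mu_k|\le K$.
\end{assumption}
Since $|\tanh|\le1$ on the strip $|\mathrm{Im}\,z|\le\pi/4$, Cauchy's estimates show that Assumption~\ref{a4} covers $\tanh$ with any signs and the sigmoid with balanced signs.

Set $G=C_xB_1$, $H=C_x^2B_2$, $\kappa=H/\sqrt m$ and $\rho=G^2+HB_0+\kappa C_y$. \emph{In all upper bounds, Assumptions~\ref{a1} and~\ref{a2} are in force, and}
\[
\eta\le1/(2\rho),\qquad\tau:=\eta T\ge1 .
\]
The letters $c\le1$ and $C\ge1$ denote sufficiently small and sufficiently large constants, and $a\lesssim b$ means $a\le Cb$. Constants depend only on the constants in the assumptions used, and never on $d,m,n,\eta,T$. In a hypothesis, $\lesssim$, $\gtrsim$ and $\asymp$ allow any fixed constants, on which the conclusion may depend.

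For a comparator $\U$ and $\gap=L-L_S$, the excess risk splits as
\begin{equation}\label{dec}
\Ex(\W)=\big[\gap(\W)-\gap(\U)\big]+\big[L_S(\W)-L_S(\U)\big]+\Ex(\U).
\end{equation}
These are the generalization, optimization and approximation errors. We bound the first by localization when $\tau\le cn/\log^3n$. For longer training we use the next lemma, in which $S^{(i)}$ is $S$ with $\z_i$ replaced by an independent copy $\z_i'$.

\begin{lemma}[Stability and Generalization \cite{ly}; see {\cite[Lemma 1]{ljy}}]\label{lem:ly}
Let the loss be nonnegative and $\rho$-smooth. If a randomized algorithm $A$ satisfies $\frac1n\sum_i\E\|A(S)-A(S^{(i)})\|^2\le\epsilon^2$, then
$\E[\gap(A(S))]\le\frac\rho2\epsilon^2+\epsilon\sqrt{2\rho\,\E L_S(A(S))}$.
\end{lemma}

\section{Main Results}\label{sec:main}
Table~\ref{tab} collects the widths that follow from our theorems under Assumption~\ref{a3}.

\begin{table}[ht]
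\centering\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|c|}\hline
Setting&Excess risk&Width in \cite{ljy}&GD, this paper&SGD, this paper&Necessary\\\hline
General&$n^{-\frac\alpha{1+\alpha}}$&$n^{\frac3{1+\alpha}}$&$n^{\frac2{1+\alpha}}$&$n^{\frac2{1+\alpha}}$&$n^{\frac2{1+\alpha}}$\\\hline
$\A=0$&$n^{-\frac\alpha{1+\alpha}}$&$n^{\frac3{1+\alpha}}$&$n^{\frac{2-\alpha}{1+\alpha}}$&$n^{\frac{2-\alpha}{1+\alpha}}$ $(\dagger)$&$n^{\frac{2-\alpha}{1+\alpha}}$\\\hline
Assumption~\ref{a4}&$n^{-\frac\alpha{1+\alpha}}$&$n^{\frac3{1+\alpha}}$&$n^{\frac{2-\alpha}{1+\alpha}}\log^4n$&$n^{\frac{2-\alpha}{1+\alpha}}\log^4n$ $(\dagger)$&$n^{\frac{2-\alpha}{1+\alpha}}$\\\hline
$L^*=0$&$n^{-\alpha}$&$n^3$&$n^{2-\alpha}$&$n^{2-\alpha}\log n$&$n^{2-\alpha}$\\\hline
\end{tabular}
\caption{Sufficient and worst-case necessary widths, up to constants. Entries marked $(\dagger)$ hold at any fixed confidence level. The other upper bounds hold in expectation.}\label{tab}
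\end{table}

\subsection{Gradient Descent}
We begin with the generalization error, which needs no overparameterization. For $u\ge1$, let
\[
\Gamma_u=\frac\tau n\Big(uL^*+\A\log^3n\cdot\I[m<\tau]\Big).
\]
\begin{theorem}[Generalization Error]\label{thm:gen}
Fix $\U$ and $u\ge1$, and let $\tau(u+\log^3n)\le cn$. With probability at least $1-4e^{-u}$, every $\W$ with $\|\W-\U\|\le n$ satisfies
\[
\gap(\W)-\gap(\U)\le\frac12\Ex(\W)+\frac{\|\W-\U\|^2}{8\tau}+C\Big(\Ex(\U)+\frac{R_\U^2}\tau+\Gamma_u\Big).
\]
\end{theorem}

For the optimization error, define the following quantities relative to $\U$:
\[
h_\W=f_\W-f_\U,\qquad q_\W=\langle\nabla f_\W,\W-\U\rangle-h_\W,\qquad
\Delta_S(\U,D)=\sup_{\|\W-\U\|\le D}P_n\Big(\frac{q_\W^2}2-r_\U q_\W\Big).
\]
Here $q_\W$ is a Taylor remainder, so $\Delta_S$ would vanish for a linear model.

\begin{theorem}[Optimization Error]\label{thm:opt}
For every $m$, $T$, $S$ and $\U$, GD satisfies
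\[
\max\Big\{L_S(\W_T)+\frac{\|\W_T-\U\|^2}{4\tau},\ \frac1T\sum_{t=1}^TL_S(\W_t)\Big\}\le L_S(\U)+\frac{R_\U^2}{2\tau}+\Delta_S(\U,R_\U).
\]
\end{theorem}
\begin{remark}
Nonconvexity is paid for only on the ball of radius $R_\U$ around $\U$, however far the iterates travel. In \cite{rk,ljy,wang} it is paid for on a ball of radius of order $\sqrt\tau$.
\end{remark}

The size of $\Delta_S$ is governed by the \emph{residual curvature}
\[
\chi(\U)=\sup_{\w\in\R^d}\big\|\E\big[r_\U(\z)\sigma''(\langle\w,\x\rangle)\x\x^\top\big]\big\|_{\mathrm{op}} .
\]
\begin{lemma}[Residual Curvature]\label{lem:chi}
\textup{(a)} Every $\U$ satisfies $\chi(\U)\le H\sqrt{2(\A+\Ex(\U))}$.
\textup{(b)} Under Assumption~\ref{a4}, every $\U$ satisfies $\chi(\U)\lesssim\sqrt{\Ex(\U)+1/m}\,\log^2(em)$.
\end{lemma}
Put $m_\tau=\tau^2\big(\chi(\W^*_{1/\tau})^2+\Lt\big)$. Since $\Lt\ge1/\tau$, we have $m_\tau\ge\tau$, and Lemma~\ref{lem:chi} gives
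\begin{equation}\label{mtau}
m_\tau\lesssim\tau^2(\A+\Lt)\ \text{ always},\qquad
m_\tau\lesssim\tau^2\Lt\log^4(em)\ \text{ under Assumption~\ref{a4} if }m\ge\tau .
\end{equation}

The following is our main theorem.
\begin{theorem}[Excess Population Risk]\label{thm:main}
Let $\{\W_t\}$ be produced by GD, and define
\[
\Psi=\inf_\U\Big\{\Ex(\U)+\frac{R_\U^2}{\tau}+\frac{\chi(\U)R_\U^2}{\sqrt m}+\frac{R_\U^4}m\Big\}.
\]
\begin{enumerate}[(a)]
\item Let $m\ge1$ be arbitrary, $u\ge1$ and $\tau(u+\log^3n)\le cn$. Then $\Ex(\W_T)\lesssim\Psi+\Gamma_u$ with probability at least $1-5e^{-u}$, and $\E[\Ex(\W_T)]\lesssim\Psi+\Gamma_1$. If $m\ge m_\tau$, then $\Psi+\Gamma_u\le3\Lt+u\tau L^*/n$.
\item If $\tau\lesssim n$ and $m\gtrsim\tau^2(L^*+\Lt)$, then $\E[\Ex(\W_T)]\lesssim\Lt+\tau L^*/n$.
\end{enumerate}
\end{theorem}
\begin{remark}
Since $L^*+\Lt\le C_0+1$, Part (b) gives the GD excess risk bound of \cite{ljy}, over its whole range of $\tau$, with at most quadratic width. Part (a) separates the width from $T$. For instance, if $f_\rho=f_{\W^*}$ and $R=R_{\W^*}$, it reads
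\[
\E[\Ex(\W_T)]\lesssim\frac{R^2}{\eta T}+\frac{\eta TL^*}n+\frac{R^4}m\qquad\text{for all }m\ge1 .
\]
\end{remark}

\begin{corollary}\label{cor:gd}
Let Assumption~\ref{a3} hold, let $n\ge C$, and let $m\ge1$ be arbitrary.
\begin{enumerate}[(a)]
\item If $\tau\asymp n^{\frac1{1+\alpha}}$, then $\E[\Ex(\W_T)]\lesssim n^{-\frac\alpha{1+\alpha}}+m^{-\frac\alpha2}$.
\item In Part (a), the term $m^{-\frac\alpha2}$ improves to $m^{-\frac\alpha{2-\alpha}}$ if $\A=0$, and to $(\log^4(em)/m)^{\frac\alpha{2-\alpha}}$ under Assumption~\ref{a4}.
\item If $L^*=0$ and $\tau\asymp\min\{n,m^{\frac1{2-\alpha}}\}$, then $\E[\Ex(\W_T)]\lesssim n^{-\alpha}+m^{-\frac\alpha{2-\alpha}}$.
\end{enumerate}
\end{corollary}
\begin{remark}\label{rem:ntk}
Nguyen and M\"ucke \cite{nm} train both layers from a symmetric random initialization. Under an NTK source condition of order $\alpha/2$ on $f_\rho$, they obtain the rate $n^{-\alpha/(1+\alpha)}$ at width $\tau^{3-2\alpha}$, times logarithms and a polynomial in $d$. Our well-specified width is $\tau^{2-\alpha}$. Its exponent is smaller for every $\alpha<1$ and equal for $\alpha=1$. It has no logarithm and no dependence on $d$, and it needs no randomness in $\W_0$. The two settings are not nested: \cite{nm} also derives faster rates from eigenvalue decay or higher smoothness, which we do not consider.
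\end{remark}

\subsection{Stochastic Gradient Descent}
The proof of Theorem~\ref{thm:opt} uses that GD never increases the training error. SGD lacks this property, so we confine its iterates to a ball instead. This requires a width condition, but essentially the same one as above.

\begin{theorem}[Excess Population Risk]\label{thm:sgd}
Let $\{\W_t\}$ be produced by SGD, and let $\bar\Ex_T=\frac1T\sum_{t=0}^{T-1}\Ex(\W_t)$.
\begin{enumerate}[(a)]
\item Let $T\le n$, $\tau\log^3n\le cn$ and $1\le u\le c/\eta$. If $m\ge C(m_\tau+\tau^2u\eta L^*)$, then $\bar\Ex_T\lesssim\Lt+u\eta L^*$ with probability at least $1-7e^{-u}$.
\item If $T\lesssim n$ and $m\ge C\tau^2\big(L^*+(1+\eta\log m)\Lt\big)$, then $\E[\bar\Ex_T]\lesssim\Lt+\eta L^*$.
\end{enumerate}
\end{theorem}
\begin{corollary}\label{cor:sgd}
Let Assumption~\ref{a3} hold and $T=n\ge C$.
\begin{enumerate}[(a)]
\item If $\eta\asymp n^{-\frac\alpha{1+\alpha}}$ and $m\ge Cn^{\frac2{1+\alpha}}$, then $\E[\bar\Ex_T]\lesssim n^{-\frac\alpha{1+\alpha}}$.
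\item Take the same $\eta$ and $1\le u\le c/\eta$. Suppose that $\A=0$ and $m\ge Cun^{\frac{2-\alpha}{1+\alpha}}$, or that Assumption~\ref{a4} holds and $m\ge C(u+\log^4n)n^{\frac{2-\alpha}{1+\alpha}}$. Then $\bar\Ex_T\lesssim un^{-\frac\alpha{1+\alpha}}$ with probability at least $1-7e^{-u}$.
\item If $L^*=0$, $\eta\asymp1$ and $m\ge Cn^{2-\alpha}\log n$, then $\E[\bar\Ex_T]\lesssim n^{-\alpha}$.
\end{enumerate}
\end{corollary}

\subsection{Lower Bounds}
All problems in this subsection satisfy Assumptions~\ref{a1} and~\ref{a2} with constants at most $5$.
\begin{theorem}[Necessary Width]\label{thm:low}
Let $m\ge9$ and let $1\le N\le\sqrt m$ be an integer. The following bounds hold for both GD and SGD, for every sample, every step size and every $t$.
\begin{enumerate}[(a)]
\item Let $\sigma=\tanh$, let the signs be arbitrary, and let $\W_0$ be any matrix of rank less than $d$. There is a noiseless problem, and also a well-specified problem with $L^*=1/2$, such that $\Lambda_\lambda\le2N\lambda$ for all $\lambda$ and $\Ex(\W_t)\ge N^2/(225m)$.
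\item Let $\sigma=\cos-1$ and $\mu_k=m^{-1/2}$. For each $a\in[0,1/2]$ there are an initialization and a problem with $\A=a$ such that $\Lambda_\lambda\le\pi^2N\lambda$ for all $\lambda$ and $\Ex(\W_t)\ge2N\sqrt{2a/m}$.
\end{enumerate}
For each $\alpha\in(0,1]$, one can choose $N$ so that Assumption~\ref{a3} holds with $c_\alpha=11$ and the bounds become $m^{-\frac\alpha{2-\alpha}}/900$ in \textup{(a)} and $m^{-\frac\alpha2}$ in \textup{(b)} with $a=1/2$.
\end{theorem}
The dependence on $n$ is optimal by the usual hypercube construction (compare \cite[Section 3]{sst}). We record it for completeness.
\begin{proposition}\label{prop:n}
Let $\sigma=\tanh$, $\W_0=0$ and $d\ge2n$. For every $m$ and every learning rule, there is a well-specified problem with expected excess risk $\gtrsim n^{-\frac\alpha{1+\alpha}}$, and a noiseless one with expected excess risk $\gtrsim n^{-\alpha}$. Both satisfy Assumption~\ref{a3} with $c_\alpha=2$.
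\end{proposition}
\begin{remark}
Every bound in Corollary~\ref{cor:gd} is thus the exact worst-case order in both $n$ and $m$, apart from the logarithm under Assumption~\ref{a4}. Moreover, $\Ex(\W_T)/\Lt$ is at least $\tau^2\Lt/(900m)$ in Theorem~\ref{thm:low}(a), and at least $\frac14\sqrt{\tau^2\A/m}$ in Theorem~\ref{thm:low}(b), for every $n$. So both terms of the threshold $\tau^2(\A+\Lt)$ are needed for \eqref{target}. The hard distributions depend on $m$ and $\W_0$. They do not exclude smaller widths for a random initialization in a fixed dimension.
\end{remark}

\section{Main Idea of the Proof}\label{sec:idea}
\subsection{Gradient Descent}
\noindent\textbf{Generalization errors.}
In a ball of radius $D$, at most $m4^{-j}$ neurons move by more than $2^jD/\sqrt m$. Summing over these scales gives a Rademacher complexity $O(D/\sqrt n)$ at every width. Localization also requires that two good networks be close in $L^2$. Choosing each neuron at random from one of the two networks shows that the class is convex enough for this.

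\smallskip\noindent\textbf{Optimization errors.}
We replace bounds on the smallest Hessian eigenvalue by
\[
\langle\nabla\ell(\W;\z),\W-\U\rangle\ge\tfrac12r_\W^2-\tfrac12(r_\U-q_\W)^2 .
\]
Here the remainder multiplies the residual of the fixed comparator and keeps its sign, so label noise averages out. We apply the inequality only until GD first leaves the ball of radius $R_\U$. An exit certifies that the training error is already small. After that, any further movement is paid for by a decrease of the training error.

\smallskip\noindent\textbf{Misspecification.}
If some neuron were strongly correlated with the residual of a nearly optimal balanced network, overwriting a few neurons would push the risk below $L^*$. Hence $\w\mapsto\E[r_\U\sigma(\langle\w,\x\rangle)]$ is almost constant. For an analytic activation, its Hessian is then small as well.

\subsection{Stochastic Gradient Descent}
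For Theorem~\ref{thm:sgd}(a), the uniform bounds above control the drift of $\|\W_t-\U\|^2$ inside a ball. One exponential supermartingale then shows both that SGD stays in the ball and that its average risk is small. For Part (b), we bound the cumulative squared residual along the path, which limits the total expansion between two coupled runs.

\section{Conclusion}\label{sec:end}
We determined the worst-case excess risk of tuned GD on SNNs as a function of the sample size and the width. The cubic condition is replaced by a threshold of order $(\eta T)^2(\A+\Lambda_{1/(\eta T)})$, and SGD attains the same exponents.

We do not know whether the logarithms in Table~\ref{tab} are necessary, or whether Theorem~\ref{thm:main}(a) extends to $\eta T\asymp n$. Nonsmooth activations and trainable output weights are also outside our analysis.

\appendix
\numberwithin{theorem}{section}

\section{Lemmas}
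We quote four results. In them, $\xi_1,\dots,\xi_n$ are independent uniform signs.
\begin{enumerate}[(F1)]
\item \emph{Contraction} \cite[Theorem 4.12]{lt}. If each $\varphi_i$ is $1$-Lipschitz with $\varphi_i(0)=0$ and $\mathcal T\subset\R^n$ is bounded, then
$\E\sup_{t\in\mathcal T}|\sum_i\xi_i\varphi_i(t_i)|^4\le2^4\,\E\sup_{t\in\mathcal T}|\sum_i\xi_it_i|^4$.
\item \emph{Talagrand's inequality} \cite[Theorem 2.1]{bbm}. If all $g$ in a class satisfy $|g|\le b$ and $Pg^2\le v$, then with probability at least $1-e^{-u}$,
\[
\sup_g(P-P_n)g\le4\,\E\sup_g\frac1n\sum_i\xi_ig(\z_i)+\sqrt{\frac{2vu}n}+\frac{3bu}n .
\]
\item \emph{Optimistic rates} \cite[Theorem 1]{sst}. Suppose all $h$ in a class satisfy $|h|\le b$, and $\E\sup_h|\frac1n\sum_i\xi_ih(\x_i)|\le\mathfrak R$ for all inputs $\x_1,\dots,\x_n$. Let $\beta=\mathfrak R^2\log^3n+b^2u/n$. With probability at least $1-e^{-u}$, all $h$ satisfy $(P-P_n)h^2\le C(\sqrt{\beta P_nh^2}+\beta)$, with $C$ absolute. This is the cited theorem for a $2$-smooth loss with values in $[0,2b^2]$ that equals $t^2$ on $[-b,b]$. We may replace $P_nh^2$ by $Ph^2$ on the right, because the left side is negative when $P_nh^2>Ph^2$.
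\item \emph{Landau--Kolmogorov inequality} \cite{kol}. For $g\in C^p(\R)$ and $p\ge3$, we have $\|g''\|_\infty\le\frac\pi2\|g\|_\infty^{1-2/p}\|g^{(p)}\|_\infty^{2/p}$.
\end{enumerate}

The $k$-th column of $\nabla f_\W(\x)$ is $\mu_k\sigma'(\langle\w_k,\x\rangle)\x$. Hence $\|\nabla f_\W\|\le G$ and $\|\nabla f_\W-\nabla f_\U\|\le\kappa\|\W-\U\|$. It follows that
\begin{gather}
|h_\W|\le G\|\W-\U\|,\qquad|q_\W|\le\tfrac\kappa2\|\W-\U\|^2,\qquad|r_\U|\lesssim R_\U,\qquad|r_\U|\le\sqrt mB_0+C_y,\label{basic}\\
\|\nabla\ell(\W;\z)-\nabla\ell(\U;\z)\|\le G|h_\W|+\kappa|r_\U|\,\|\W-\U\|\le\rho\|\W-\U\|.\label{smooth}
\end{gather}
Note also that $\rho\lesssim1$ and $\eta G^2\le1/2$.

If $X_1,X_2,\dots$ are independent with values in $[0,b]$, then $e^x\le1+e^bx$ on $[0,b]$ gives
\begin{equation}\label{mgf}
\E\exp\Big(\sum_iX_i\Big)\le\exp\Big(e^b\sum_i\E X_i\Big).
\end{equation}
Take $X_i=\ell(\U;\z_i)/(CR_\U^2)\in[0,1]$. By Markov's inequality, with probability at least $1-e^{-u}$,
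\begin{equation}\label{LSU}
L_S(\U)\lesssim L(\U)+uR_\U^2/n .
\end{equation}

\begin{lemma}[One Step]\label{lem:step}
For all $\W,\U,\z$, with $b=\eta\kappa(|r_\W(\z)|+|r_\U(\z)|)$,
\begin{gather}
\langle\nabla\ell(\W;\z),\W-\U\rangle\ge\tfrac12r_\W^2-\tfrac12(r_\U-q_\W)^2,\label{key}\\
\|\W-\eta\nabla\ell(\W;\z)-\U+\eta\nabla\ell(\U;\z)\|\le(1+b)\|\W-\U\|.\label{expand}
\end{gather}
In particular, if $\|\W-\U\|\le D$, then
\begin{equation}\label{keyS}
\langle\nabla L_S(\W),\W-\U\rangle\ge L_S(\W)-L_S(\U)-\Delta_S(\U,D).
\end{equation}
\end{lemma}
\begin{proof}
The left side of \eqref{key} equals $r_\W(h_\W+q_\W)=r_\W^2-r_\W(r_\U-q_\W)$. Young's inequality gives \eqref{key}, and averaging over $S$ gives \eqref{keyS}.

Both $\langle\nabla f_\W,\W-\U\rangle$ and $\langle\nabla f_\U,\W-\U\rangle$ are within $\frac\kappa2\|\W-\U\|^2$ of $h_\W=r_\W-r_\U$. Therefore
\[
2\eta\langle\nabla\ell(\W;\z)-\nabla\ell(\U;\z),\W-\U\rangle\ge2\eta h_\W^2-b\|\W-\U\|^2 .
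\]
By symmetry assume $|r_\U|\le|r_\W|$, so that $\eta\kappa|r_\U|\le b/2$. By \eqref{smooth}, the square of the left side of \eqref{expand} is at most $(1+b+b^2/2)\|\W-\U\|^2-2\eta(1-\eta G^2)h_\W^2$. This proves \eqref{expand}.
\end{proof}

The next lemma adapts Maurey's sampling argument (see \cite{barron}).
\begin{lemma}[Near Convexity]\label{lem:mix}
$Ph_\W^2\le4\Ex(\W)+4\Ex(\U)+\min\{8\A,\ G^2\|\W-\U\|^2/m\}$.
\end{lemma}
\begin{proof}
The bound with $8\A$ follows from $h_\W^2\le2(f_\W-f_\rho)^2+2(f_\U-f_\rho)^2$. For the other bound, let the $k$-th column of $\widetilde\W$ be $\w_k$ or $\bu_k$ with probability $1/2$ each, independently over $k$. Then $f_{\widetilde\W}(\x)$ has mean $(f_\W(\x)+f_\U(\x))/2$ and variance at most $G^2\|\W-\U\|^2/(4m)$. Hence
\[
L^*\le\E L(\widetilde\W)\le\frac{L(\W)+L(\U)}2-\frac{Ph_\W^2}8+\frac{G^2\|\W-\U\|^2}{8m}.\qedhere
\]
\end{proof}

\begin{lemma}[Complexity of a Ball]\label{lem:rad}
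Fix $\U$, $D>0$, $a\in\R^n$ and inputs with $\|\x_i\|\le C_x$. With suprema over $\|\W-\U\|\le D$,
\[
\E\sup\Big|\sum_i\xi_ia_ih_\W(\x_i)\Big|\lesssim D\|a\|,\qquad
\E\sup\Big|\sum_i\xi_ia_iq_\W(\x_i)\Big|\lesssim\frac{D^2\|a\|}{m^{1/4}} .
\]
\end{lemma}
\begin{proof}
Discard the indices with $a_i=0$. Put $\bv_k=\w_k-\bu_k$ and $b_{ki}=\langle\bu_k,\x_i\rangle$. Both $h_\W(\x_i)$ and $q_\W(\x_i)$ have the form $\sum_k\mu_k\psi_{ki}(\langle\bv_k,\x_i\rangle)$, with
\[
\psi_{ki}(t)=\sigma(b_{ki}+t)-\sigma(b_{ki})\quad\text{and}\quad\psi_{ki}(t)=t\sigma'(b_{ki}+t)-\sigma(b_{ki}+t)+\sigma(b_{ki}),
\]
respectively. In both cases $\psi_{ki}(0)=0$. On $[-C_xs,C_xs]$, the function $\psi_{ki}$ is $l(s)$-Lipschitz, with $l(s)=B_1$ in the first case and $l(s)=B_2C_xs$ in the second.

Let $M_k(s)=\sup_{\|\bv\|\le s}|\sum_i\xi_ia_i\psi_{ki}(\langle\bv,\x_i\rangle)|$. Apply (F1) with $t_i=a_i\langle\bv,\x_i\rangle$ and $\varphi_i(t)=a_i\psi_{ki}(t/a_i)/l(s)$, where $\psi_{ki}$ is continued by constants outside $[-C_xs,C_xs]$. Since $\E\|\sum_i\xi_ia_i\x_i\|^4\le3C_x^4\|a\|^4$, we get
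\[
(\E M_k(s)^4)^{1/4}\lesssim s\,l(s)\|a\| .
\]

Let $s_j=2^jD/\sqrt m$ for $0\le j\le J=\lceil\log_2\sqrt m\rceil$. Given $\W$, assign neuron $k$ to the least $j$ with $\|\bv_k\|\le s_j$. Since $\sum_k\|\bv_k\|^2\le D^2$, level $j$ receives at most $4^{1-j}m$ neurons. By H\"older's inequality, the supremum in the lemma is at most
\[
\frac1{\sqrt m}\sum_{j=0}^J(4^{1-j}m)^{3/4}\Big(\sum_{k=1}^mM_k(s_j)^4\Big)^{1/4}.
\]
By Jensen's inequality, its expectation is $\lesssim D\|a\|\sum_{j\le J}2^{-j/2}l(s_j)$. The last sum is $\lesssim1$ in the first case, and $\lesssim2^{J/2}D/\sqrt m\lesssim Dm^{-1/4}$ in the second.
\end{proof}

For $u\ge1$, define $\epsilon_u=\sqrt{uL(\U)/n}+uR_\U/n$ and $\gamma_u^2=(u+\log^3n)/n$. If $\tau u\le n$, then
\begin{equation}\label{eps}
\tau\epsilon_u^2\le2\Big(\frac{u\tau L^*}n+\Ex(\U)+\frac{R_\U^2}\tau\Big).
\end{equation}
\begin{lemma}[Deviations]\label{lem:dev}
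Fix $\U$, $D>0$ and $u\ge1$. Each of the following holds with probability at least $1-e^{-u}$, the first two simultaneously for all $\|\W-\U\|\le D$:
\begin{align}
(P-P_n)(r_\U h_\W)&\lesssim D\epsilon_u,\label{dev1}\\
(P-P_n)h_\W^2&\lesssim\gamma_uD\sqrt{Ph_\W^2}+\gamma_u^2D^2,\label{dev2}\\
\Delta_S(\U,D)&\lesssim D^2\Big(\frac{D^2}m+\frac{\chi(\U)}{\sqrt m}+\frac{\epsilon_u}{m^{1/4}}\Big).\label{dev3}
\end{align}
\end{lemma}
\begin{proof}
Use Lemma~\ref{lem:rad} with $a_i=r_\U(\z_i)$, for which $\E\|a\|\le\sqrt{2nL(\U)}$. By \eqref{basic}, $|r_\U h_\W|\lesssim R_\U D$ and $P(r_\U h_\W)^2\lesssim D^2L(\U)$. So (F2) gives \eqref{dev1}. Lemma~\ref{lem:rad} with $a_i=1$ and (F3) give \eqref{dev2}.

Since $|q_\W|\lesssim D^2m^{-1/4}$, the argument for \eqref{dev1} also gives $(P-P_n)(r_\U q_\W)\lesssim D^2m^{-1/4}\epsilon_u$ on the ball. Let $V(\w)=\E[r_\U(\z)\sigma(\langle\w,\x\rangle)]$. Its second derivative along any unit direction is at most $\chi(\U)$ in absolute value. By Taylor's theorem,
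\[
|P(r_\U q_\W)|=\Big|\sum_k\mu_k\big(V(\bu_k)-V(\w_k)-\langle\nabla V(\w_k),\bu_k-\w_k\rangle\big)\Big|\le\frac{\chi(\U)D^2}{2\sqrt m}.
\]
Finally $q_\W^2\lesssim D^4/m$. Adding these three bounds gives \eqref{dev3}.
\end{proof}

\section{Proofs on Gradient Descent}
\subsection{Proofs on Generalization Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $D_0=1\vee\tau\epsilon_u$ and $D_j=2^jD_0$ for $0\le j\le\lceil\log_2n\rceil$. Apply \eqref{dev1} and \eqref{dev2} with radius $D_j$ and confidence parameter $u+j$. The total failure probability is at most $2\sum_je^{-u-j}\le4e^{-u}$. For these $j$, we have $\gamma_{u+j}\lesssim\gamma_u$ and $\epsilon_{u+j}\le(1+j)\epsilon_u\le2^{1+j/2}D_0/\tau$.

Given $\W$, take the least $j$ with $\|\W-\U\|\le D_j$. Then $D_j^2\le D_0^2+4\|\W-\U\|^2$. Young's inequality and $\tau\gamma_u^2\le c$ give
\begin{align*}
(P-P_n)(r_\U h_\W)&\le\frac{CD_j^{3/2}D_0^{1/2}}\tau\le\frac{D_j^2}{128\tau}+\frac{C'D_0^2}\tau,\\
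\tfrac12(P-P_n)h_\W^2&\le C\gamma_uD_j\sqrt{Ph_\W^2}+C\gamma_u^2D_j^2\le\frac{D_j^2}{128\tau}+C'\tau\gamma_u^2Ph_\W^2 .
\end{align*}
The two left sides add up to $\gap(\W)-\gap(\U)$.

In Lemma~\ref{lem:mix}, use the second entry of the minimum if $m\ge\tau$ and the first otherwise. Since $\A\le L^*$, for small $c$ we obtain
\[
C'\tau\gamma_u^2Ph_\W^2\le\frac12\Ex(\W)+\frac12\Ex(\U)+\frac{\|\W-\U\|^2}{16\tau}+C\Gamma_u .
\]
By \eqref{eps}, $D_0^2/\tau\le1/\tau+\tau\epsilon_u^2\lesssim\Ex(\U)+R_\U^2/\tau+\Gamma_u$. Combining these bounds proves the theorem.
\end{proof}

\subsection{Proofs on Optimization Error Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Write $R=R_\U$, $\delta_t=\|\W_t-\U\|^2$ and $g_t=L_S(\W_t)-L_S(\U)-\Delta_S(\U,R)$. Smoothness and $\eta\le1/\rho$ give the descent inequality $\eta^2\|\nabla L_S(\W_t)\|^2\le2\eta(g_t-g_{t+1})$. So $g_t$ is nonincreasing, and by the Cauchy--Schwarz inequality,
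\begin{equation}\label{move}
\|\W_T-\W_s\|^2\le2\tau(g_s-g_T)\qquad(0\le s\le T).
\end{equation}
Whenever $\delta_t\le R^2$, \eqref{keyS} and the descent inequality give
\[
\delta_{t+1}\le\delta_t-2\eta g_t+2\eta(g_t-g_{t+1})=\delta_t-2\eta g_{t+1}.
\]
Let $s$ be the first index in $\{1,\dots,T\}$ with $\delta_s>R^2$, and let $s=T$ if there is none. Summing over $t<s$ yields
\begin{equation}\label{exit}
\delta_s\le R^2-2\eta\sum_{t=1}^sg_t\le R^2-2\eta sg_s .
\end{equation}
If $s=T$, both claims follow from \eqref{exit}.

If $s<T$, then $\delta_s>R^2$ forces $g_s<0$. Hence $\sum_{t=1}^Tg_t\le\sum_{t=1}^sg_t\le R^2/(2\eta)$, which is the claim for the average. Also $\delta_s\le R^2-2\tau g_s$, so by \eqref{move},
\[
\delta_T\le2\delta_s+2\|\W_T-\W_s\|^2\le2R^2-4\tau g_s+4\tau(g_s-g_T)=2R^2-4\tau g_T .
\]
This is the claim for the last iterate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chi}]
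(a) Conditioning on $\x$ replaces $r_\U$ by $f_\U-f_\rho$ in the definition of $\chi$. Thus $\chi(\U)\le H\,P|f_\U-f_\rho|\le H\sqrt{2(\A+\Ex(\U))}$.

(b) Let $\varepsilon=\Ex(\U)$ and $\omega=\sqrt{\varepsilon+1/m}$. If $\varepsilon>1$, the claim follows from (a) and $\A\le C_0$. So let $\varepsilon\le1$. Then $P|r_\U|$, $|P(r_\U f_\U)|$ and $\|V\|_\infty$ are all $\lesssim1$, where $V(\w)=\E[r_\U(\z)\sigma(\langle\w,\x\rangle)]$. If $\sigma$ is odd, replacing $(\mu_k,\bu_k)$ by $(-\mu_k,-\bu_k)$ changes neither $f_\U$ nor the class of networks. In both cases of Assumption~\ref{a4}, we may therefore assume that $\bar\mu=\sum_k\mu_k$ satisfies $|\bar\mu|\le K$.

Fix $\w^+,\w^-\in\R^d$. Let $\w_k'=\w^+$ if $\mu_k>0$ and $\w_k'=\w^-$ otherwise, and put $b_k=\mu_k(V(\bu_k)-V(\w_k'))$. Let $j=1\vee\lceil\sqrt{m\varepsilon}\rceil\le m$. Form $\U'$ by replacing $\bu_k$ with $\w_k'$ at the $j$ indices with the largest $b_k$. Since $|f_{\U'}-f_\U|\le2B_0j/\sqrt m$,
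\[
-\varepsilon\le L(\U')-L(\U)=P\big[r_\U(f_{\U'}-f_\U)\big]+\tfrac12P(f_{\U'}-f_\U)^2\le-\frac jm\sum_{k=1}^mb_k+\frac{2B_0^2j^2}m .
\]
Thus $\sum_kb_k\le m\varepsilon/j+2B_0^2j\lesssim\sqrt m\,\omega$. On the other hand,
\[
\sum_kb_k=P(r_\U f_\U)+\frac{\sqrt m}2\big(V(\w^-)-V(\w^+)\big)-\frac{\bar\mu}2\big(V(\w^+)+V(\w^-)\big).
\]
It follows that $V(\w^-)-V(\w^+)\lesssim\omega$ for all $\w^+,\w^-$.

For any $\w$ and any unit vector $\bv$, let $g(t)=V(\w+t\bv)-V(\w)$. Then $\|g\|_\infty\le C\omega$ and $\|g^{(p)}\|_\infty\le C(KC_xp)^p$. By (F4), $|g''(0)|\lesssim p^2\omega^{1-2/p}$. For $p=3+\lceil\log m\rceil$, we have $\omega^{-2/p}\le m^{1/p}\le e$. Taking the supremum over $\w$ and $\bv$ proves (b).
\end{proof}

\subsection{Proofs on Excess Risk Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Testing $\U=\W_0$ shows $\Psi\lesssim1$, and clearly $\Psi\ge1/\tau$. Fix a $\U$ at which the expression defining $\Psi$ is at most $2\Psi$, and let $R=R_\U$. Then $R^2\lesssim\tau$ and $R^4\lesssim m$. By \eqref{move} with $s=0$, we have $\|\W_T-\W_0\|^2\le2\tau C_0$. Hence $\|\W_T-\U\|\le C\sqrt\tau\le n$ for small $c$.

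With probability at least $1-5e^{-u}$, both Theorem~\ref{thm:gen} and \eqref{dev3} with $D=R$ hold. Insert Theorems~\ref{thm:gen} and~\ref{thm:opt} into \eqref{dec}. The coefficient of $\|\W_T-\U\|^2$ is $\frac1{8\tau}-\frac1{4\tau}<0$, so
\[
\tfrac12\Ex(\W_T)\lesssim\Ex(\U)+\frac{R^2}\tau+\Gamma_u+\Delta_S(\U,R)\lesssim\Psi+\Gamma_u+\frac{R^2\epsilon_u}{m^{1/4}} .
\]
The last term is $\lesssim R\epsilon_u\le R^2/\tau+\tau\epsilon_u^2\lesssim\Psi+\Gamma_u$ by \eqref{eps}. This proves the high-probability bound.

After halving $c$, that bound is available for all $1\le u\le\log^3n$. Also $\Gamma_u\le u\Gamma_1$, and $\Ex(\W_T)\lesssim R_{\W_T}^2\lesssim\tau$ for every sample. Integrating the tail gives
\[
\E[\Ex(\W_T)]\lesssim\Psi+\Gamma_1+\tau e^{-\log^3n}.
\]
Since $\tau\le n$, the last term is $\lesssim1/\tau\le\Psi$.

Finally, let $m\ge m_\tau$. At $\U=\W^*_{1/\tau}$ we have $\chi(\U)/\sqrt m\le1/\tau$ and $R_\U^2/m\le\tau\Lt/m\le1/\tau$. So $\Psi\le3\Lt$. The indicator in $\Gamma_u$ vanishes because $m_\tau\ge\tau$.
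\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\U=\W^*_{1/\tau}$, $R=R_\U$, $\bar L=L^*+\Lt=L(\U)+R^2/\tau$ and $Y=L_S(\U)/\bar L$. The width condition says that $\kappa^2\tau^2\bar L\lesssim1$. The variable $Y$ has mean at most $1$. It is a sum of $n$ independent nonnegative terms, each $\lesssim R^2/(n\bar L)\le\tau/n\lesssim1$. So $\E e^Y\lesssim1$ by \eqref{mgf}.

\emph{Optimization.} By \eqref{basic},
\[
\Delta_S(\U,R)\le\frac{\kappa^2R^4}8+\frac{\kappa R^2}2\sqrt{2L_S(\U)}\lesssim\frac{R^2}\tau(1+\sqrt Y).
\]
Theorem~\ref{thm:opt} and $L_S(\W_0)/T\lesssim1/\tau\le\bar L$ now give
\begin{equation}\label{train}
\E L_S(\W_T)\le L(\U)+\frac{CR^2}\tau,\qquad\frac1T\sum_{t=0}^{T-1}L_S(\W_t)\lesssim\bar L(1+Y).
\end{equation}

\emph{Stability.} Let $\W_t'$ and $Y'$ correspond to $S^{(i)}$. A GD step is the average of $n$ single-example steps. Applying \eqref{expand} to the $n-1$ shared examples, we get
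\begin{multline*}
\|\W_{t+1}-\W_{t+1}'\|\le\Big(1+\eta\kappa\sqrt{2L_S(\W_t)}+\eta\kappa\sqrt{2L_{S^{(i)}}(\W_t')}\Big)\|\W_t-\W_t'\|\\
+\frac{\eta G}n\big(|r_{\W_t}(\z_i)|+|r_{\W_t'}(\z_i')|\big).
\end{multline*}
By \eqref{train}, $\eta\kappa\sum_{t<T}\sqrt{2L_S(\W_t)}\lesssim\kappa\tau\sqrt{\bar L(1+Y)}\lesssim\sqrt{1+Y}$, and likewise for $S^{(i)}$. Since $|Y-Y'|\lesssim1$, unrolling the recursion yields
\[
\|\W_T-\W_T'\|\le\frac{\eta G}n\Big(e^{C\sqrt{1+Y}}\sum_{t<T}|r_{\W_t}(\z_i)|+e^{C\sqrt{1+Y'}}\sum_{t<T}|r_{\W_t'}(\z_i')|\Big).
\]
The two terms have the same distribution. Square, apply the Cauchy--Schwarz inequality, average over $i$ and use \eqref{train}:
\[
\frac1n\sum_i\E\|\W_T-\W_T'\|^2\lesssim\frac{\tau^2\bar L}{n^2}\,\E\big[(1+Y)e^{2C\sqrt{1+Y}}\big]\lesssim\frac{\tau^2\bar L}{n^2}\,\E e^Y\lesssim\frac{\tau^2\bar L}{n^2}.
\]
Lemma~\ref{lem:ly} gives $\E[\gap(\W_T)]\lesssim\tau\bar L/n\lesssim\tau L^*/n+\Lt$. Adding the first bound in \eqref{train} proves the claim.
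\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gd}]
For $\lambda\in[1/\tau,1]$, the choice $\U=\W^*_\lambda$ has $\Ex(\U)\lesssim\lambda^\alpha$ and $R_\U^2\lesssim\lambda^{\alpha-1}$. Hence
\[
\Psi\lesssim\lambda^\alpha\Big(1+\frac{\chi(\U)}{\lambda\sqrt m}+\frac{\lambda^{\alpha-2}}m\Big).
\]
By Lemma~\ref{lem:chi}, the bracket is $\lesssim1$ for the following choices of $\lambda$.
\begin{itemize}
\item In general $\chi(\U)\lesssim1$, and we take $\lambda=\tau^{-1}\vee m^{-1/2}$.
\item If $\A=0$, then $\chi(\U)\lesssim\lambda^{\alpha/2}$, and we take $\lambda=\tau^{-1}\vee m^{-1/(2-\alpha)}$.
\item Under Assumption~\ref{a4}, take $\lambda=\tau^{-1}\vee\tilde m^{-1/(2-\alpha)}$, where $\tilde m=1\vee(m/\log^4(em))\asymp m/\log^4(em)$. Then $1/m\le\lambda^\alpha$, so $\chi(\U)\lesssim\lambda^{\alpha/2}\log^2(em)$.
\end{itemize}
It remains to bound $\Gamma_1$. We have $\tau/n\asymp\tau^{-\alpha}\asymp n^{-\alpha/(1+\alpha)}$. The indicator term is present only if $\A>0$ and $m<\tau$. It is then
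\[
\lesssim\tau^{-\alpha}\log^3n\lesssim\Big(\frac{\log^4(e\tau)}\tau\Big)^{\frac\alpha{2-\alpha}}\lesssim\Big(\frac{\log^4(em)}m\Big)^{\frac\alpha{2-\alpha}}\lesssim m^{-\alpha/2}.
\]
So Theorem~\ref{thm:main}(a) gives Parts (a) and (b). In Part (c), $m\gtrsim\tau^{2-\alpha}\gtrsim\tau^2\Lt$, and Theorem~\ref{thm:main}(b) gives the bound $O(\tau^{-\alpha})$.
\end{proof}

\section{Proofs on Stochastic Gradient Descent}
In this section $\U=\W^*_{1/\tau}$, $R=R_\U$, $\delta_t=\|\W_t-\U\|^2$ and $r_t=r_{\W_t}(\z_{i_t})$. We write $\E_t$ for the expectation over $i_t$ given $S$ and the earlier indices. Note that $R^2\le\tau\Lt\lesssim\tau$, and that both width conditions imply $m\ge\tau$.

\subsection{Proofs on High-Probability Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:sgd}(a)]
Let $Q=\Lt+u\eta L^*\lesssim1$ and $D^2=A\tau Q$, where the constant $A\ge8$ is fixed below. Then $R^2\le D^2/8$. The constants $c$ and $C$ of the theorem are chosen after $A$, and no implied constant in this proof depends on $A$. For small $c$ we have $D\le n$. Since $\tau u/n\le\eta u\le c$, Theorem~\ref{thm:gen} applies with $\Gamma_u\le u\eta L^*$. Also $\tau\epsilon_u^2\le2Q$ by \eqref{eps}.

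\emph{A good sample.} The width condition reads $m\ge C\tau^2(\chi(\U)^2+Q)$. So the bracket in \eqref{dev3} is at most $\tau^{-1}\big(A/C+C^{-1/2}+\sqrt2(Q/C)^{1/4}\big)$. Take $C$ large. By \eqref{dev3}, \eqref{LSU} and Theorem~\ref{thm:gen}, with probability at least $1-6e^{-u}$ the sample satisfies
\begin{equation}\label{goodS}
\Delta_S(\U,D)\le\frac{D^2}{16\tau},\qquad L_S(\U)\lesssim L^*+\Lt,\qquad
L_S(\W)-L_S(\U)\ge\frac{\Ex(\W)}2-\frac{D^2}{8\tau}-O(Q)
\end{equation}
for all $\|\W-\U\|\le D$. Fix such a sample.

\emph{The drift.} Let $Z_t=\delta_{t+1}-\delta_t$ and $\theta=8u/D^2$. If $\delta_t\le D^2$, then $|r_t|\lesssim D$ and
\[
|Z_t|\le2\eta GD|r_t|+\eta^2G^2r_t^2\lesssim\eta D|r_t|\lesssim\eta D^2 .
\]
Thus $\theta|Z_t|\le1$ for small $c$, and $\theta\E_tZ_t^2\lesssim u\eta^2L_S(\W_t)$. Use \eqref{keyS} and $e^x\le1+x+x^2$ for $|x|\le1$. For some deterministic $0\le\beta\lesssim u\eta$, we obtain
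\begin{align*}
\theta^{-1}\log\E_te^{\theta Z_t}&\le\E_tZ_t+\theta\E_tZ_t^2\\
&\le-2\eta\Big((1-\beta)\big(L_S(\W_t)-L_S(\U)\big)-\beta L_S(\U)-\Delta_S(\U,D)\Big).
\end{align*}
For small $c$ we have $\beta\le1/2$. By \eqref{goodS}, the right side is at most $-\frac\eta2\Ex(\W_t)+2\eta\big(\frac{3D^2}{16\tau}+C_1Q\big)$ for a constant $C_1$ independent of $A$. Set $A=8\vee16C_1$. Then, whenever $\delta_t\le D^2$,
\[
\theta^{-1}\log\E_te^{\theta Z_t}\le-\frac\eta2\Ex(\W_t)+\frac{D^2}{2T}.
\]

\emph{Stopping.} Let $\nu$ be the first $t\le T$ with $\delta_t>D^2$, and let $\nu=T$ if there is none. Stopped at $\nu$, the process
\[
\exp\Big(\theta\Big[\delta_t-\delta_0+\frac\eta2\sum_{s<t}\Ex(\W_s)-\frac{tD^2}{2T}\Big]\Big)
\]
is a supermartingale starting at $1$. By Markov's inequality, with probability at least $1-e^{-u}$,
\[
\delta_\nu+\frac\eta2\sum_{t<\nu}\Ex(\W_t)\le R^2+\frac{D^2}2+\frac u\theta\le\frac{3D^2}4 .
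\]
On this event $\nu=T$, and so $\bar\Ex_T\le2D^2/\tau=2AQ$.
\end{proof}

\subsection{Proofs on Bounds in Expectation}
\begin{proof}[Proof of Theorem~\ref{thm:sgd}(b)]
Let $\bar L=L^*+\Lt$, so that $1/\tau\le\bar L\lesssim1$. Define $X=R^2+2\eta\sum_{t<T}r_\U(\z_{i_t})^2$ and
\[
\Omega=\big\{2\tau\kappa^2X\le1,\ \ 2\tau^2\kappa^2L_S(\U)\le1\big\}.
\]

\emph{The event $\Omega$ is likely.} Let $g=r_\U^2/(C'R^2)\in[0,1]$. Apply \eqref{mgf} first to the indices and then to the sample. Since $T\lesssim n$,
\[
\E\exp\Big(\sum_{t<T}g(\z_{i_t})\Big)\le\E\exp(eTP_ng)\le\exp(C''TPg).
\]
Use Markov's inequality and \eqref{LSU}, both with $u=6\log m$, and note that $1/n\lesssim\eta/\tau$. With probability at least $1-2m^{-6}$, both $X/\tau$ and $L_S(\U)$ are $\lesssim L^*+(1+\eta\log m)\Lt$. The width condition therefore gives $\Pr(\Omega^c)\le2m^{-6}$. Outside $\Omega$ we use only the bounds $|r_\W|\lesssim\sqrt m$ and $\delta_t\lesssim\tau^2m$, which always hold by \eqref{basic}.

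\emph{The path.} By \eqref{key},
\begin{equation}\label{sgdstep}
\delta_{t+1}\le\delta_t-\eta(1-\eta G^2)r_t^2+\eta\,(r_\U-q_{\W_t})^2(\z_{i_t}).
\end{equation}
We have $(r_\U-q_{\W_t})^2\le2r_\U^2+\kappa^2\delta_t^2/2$. Induction on $t\le T$ then shows that, on $\Omega$,
\begin{equation}\label{path}
\delta_t+\frac\eta2\sum_{s<t}r_s^2\le X+\frac{\eta\kappa^2}2\sum_{s<t}\delta_s^2\le X+2\tau\kappa^2X^2\le2X .
\end{equation}
Put $a_t=\E L_S(\W_t)=\frac12\E r_t^2$. Since $\E X\le4\tau\bar L$, we get
\begin{equation}\label{avg}
\frac1T\sum_{t<T}a_t\lesssim\bar L+m^{-5}\lesssim\bar L .
\end{equation}

\emph{Stability.} Run SGD on $S^{(i)}$ with the same indices, and mark its quantities by primes. On $\Omega$, \eqref{path} gives $\eta\kappa\sum_{t<T}|r_t|\le\kappa\sqrt{4\tau X}\le\sqrt2$. Apply \eqref{expand} at the steps with $i_s\ne i$ and the triangle inequality at the others. On $\Omega\cap\Omega'$, this gives
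\[
\|\W_t-\W_t'\|\le e^{2\sqrt2}\eta G\sum_{s<T}\I[i_s=i]\big(|r_{\W_s}(\z_i)|+|r_{\W_s'}(\z_i')|\big).
\]
Write $\I[i_s=i]=(\I[i_s=i]-\frac1n)+\frac1n$. The centered parts form martingale differences, so
\[
\E\Big(\sum_{s<T}\I[i_s=i]\,|r_{\W_s}(\z_i)|\Big)^2\le\frac2n\Big(1+\frac Tn\Big)\sum_{s<T}\E\,r_{\W_s}(\z_i)^2 .
\]
The primed sum has the same distribution. Average over $i$, add the contribution of $(\Omega\cap\Omega')^c$, and use \eqref{avg}:
\[
\frac1n\sum_i\E\|\W_t-\W_t'\|^2\lesssim\frac{\eta^2}n\sum_{s<T}a_s+\tau^2m^{-5}\lesssim(\eta+\tau^{-1})^2\bar L .
\]
Lemma~\ref{lem:ly} yields $\E L(\W_t)-a_t\le b_t:=C(\eta+\tau^{-1})(\bar L+a_t)$.

\emph{The risk.} By \eqref{basic},
\[
P_n(r_\U-q_{\W_t})^2\le2L_S(\U)+\kappa\sqrt{2L_S(\U)}\,\delta_t+\kappa^2\delta_t^2/4 .
\]
On $\Omega$, the last two terms sum to at most $2\delta_t/\tau$ by \eqref{path}. Outside $\Omega$ they are $\lesssim\tau^4m$, which contributes $\lesssim\tau^4m^{-5}\le1/\tau$ in expectation. Taking expectations in \eqref{sgdstep} therefore gives
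\[
\E\delta_{t+1}\le\Big(1+\frac2T\Big)\E\delta_t-2\eta\E[\Ex(\W_t)]+2\eta c_t,\qquad c_t=\Ex(\U)+b_t+\eta G^2a_t+\frac C\tau .
\]
Multiply by $(1+2/T)^{-t-1}\in[e^{-2},1]$ and sum over $t<T$. With \eqref{avg}, we conclude that
\[
e^{-2}\E[\bar\Ex_T]\le\frac{R^2}{2\tau}+\frac1T\sum_{t<T}c_t\lesssim\Lt+(\eta+\tau^{-1})\bar L\lesssim\Lt+\eta L^* .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sgd}]
In Parts (a) and (b), $\tau\asymp n^{1/(1+\alpha)}$ and $\eta+\Lt\lesssim\tau^{-\alpha}$. For Part (a), Theorem~\ref{thm:sgd}(b) asks for a width of order at most $\tau^2+\tau^{2-2\alpha}\log m$. For Part (b), by \eqref{mtau}, Theorem~\ref{thm:sgd}(a) asks for order at most $u\tau^{2-\alpha}$ if $\A=0$, and $(u+\log^4(em))\tau^{2-\alpha}$ under Assumption~\ref{a4}. In Part (c), $\tau\asymp n$ and Theorem~\ref{thm:sgd}(b) asks for order at most $n^{2-\alpha}\log(em)$. Since $m/\log^p(em)$ is increasing for large $m$ when $p\in\{1,4\}$, the stated widths meet these requirements.
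\end{proof}

\section{Proofs on Lower Bounds}
If $\U$ minimizes $L$, then testing $\U$ and $\W_0$ in the definition of $\Lambda_\lambda$ gives
\begin{equation}\label{interp}
\Lambda_\lambda\le\min\{\lambda R_\U^2,\ \lambda+\Ex(\W_0)\}\le\lambda+\big(\lambda\|\U-\W_0\|^2\big)^\alpha\Ex(\W_0)^{1-\alpha}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
(a) Let $\bv$ be a unit vector orthogonal to all columns of $\W_0$, and let $\x$ be uniform on $\{\bv,2\bv\}$. With $\theta_k=\mathrm{sign}(\mu_k)\langle\w_k,\bv\rangle$, we have
\[
f_\W(s\bv)=\frac1{\sqrt m}\sum_k\tanh(s\theta_k).
\]
Obtain $\U$ from $\W_0$ by moving $3N\le m$ columns along $\bv$, so that $N$ of the $\theta_k$ equal $\log3$ and $2N$ equal $-\frac12\log2$. Then $\|\U-\W_0\|^2\le2N$, and
\[
f_\U(\bv)=\Big(\frac45-\frac23\Big)\frac N{\sqrt m}=\frac{2N}{15\sqrt m},\qquad
f_\U(2\bv)=\Big(\frac{40}{41}-\frac65\Big)\frac N{\sqrt m}=-\frac{46N}{205\sqrt m}.
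\]
Let $y=f_\U(\x)$, or add an independent uniform sign for the noisy version. In both cases $\Ex(\W)=\frac12P(f_\W-f_\U)^2$ and $\Lambda_\lambda\le2N\lambda$.

At $\W_0$ all $\theta_k$ vanish. An example $\z=(s\bv,y)$ contributes $r_\W(\z)m^{-1/2}s\tanh'(s\theta_k)$ to the derivative in $\theta_k$. So the $\theta_k$ stay equal to one another under GD and SGD. Consequently $f_{\W_t}(\bv)$ and $f_{\W_t}(2\bv)$ never have opposite signs, while the two values of $f_\U$ do. At one of the two inputs the error is at least $2N/(15\sqrt m)$. Hence $\Ex(\W_t)\ge N^2/(225m)$.

Now take $N=\lfloor m^{(1-\alpha)/(2-\alpha)}\rfloor$. Since $\Ex(\W_0)\le N^2/m$, \eqref{interp} gives $\Lambda_\lambda\le\lambda+2N^{2-\alpha}m^{\alpha-1}\lambda^\alpha\le3\lambda^\alpha$ for $\lambda\le1$. Also $N^2/m\ge\frac14m^{-\alpha/(2-\alpha)}$.

(b) Let $d=1$, $\x=1$ and $y=\sqrt{2a}$. Every network output is nonpositive, so $\U=0$ is optimal and $\A=L^*=a$. Let $\W_0$ have $N$ entries equal to $\pi$ and the others equal to $0$. Then $\|\U-\W_0\|^2=\pi^2N$. Since $\sigma'(0)=\sigma'(\pi)=0$, the iterates never move, and
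\[
\Ex(\W_t)=\frac12\Big(\sqrt{2a}+\frac{2N}{\sqrt m}\Big)^2-a=2N\sqrt{\frac{2a}m}+\frac{2N^2}m\le\frac{4N}{\sqrt m}.
\]
Take $a=1/2$ and $N=\lfloor m^{(1-\alpha)/2}\rfloor$. Then \eqref{interp} gives $\Lambda_\lambda\le\lambda+\pi^2Nm^{(\alpha-1)/2}\lambda^\alpha\le11\lambda^\alpha$ for $\lambda\le1$, while $\Ex(\W_t)\ge2N/\sqrt m\ge m^{-\alpha/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:n}]
Let $\x$ be uniform on the first $M\le2n$ basis vectors $\mathbf e_1,\dots,\mathbf e_M$. Let $s^2=M^{-\alpha}/6$, and draw $\zeta$ uniformly from $\{\pm1\}^M$. The network with columns $\bu_k=\mathrm{sign}(\mu_k)\,\mathrm{artanh}(s/\sqrt m)\sum_j\zeta_j\mathbf e_j$ satisfies $f_\U(\mathbf e_j)=s\zeta_j$ and $\|\U\|^2\le2Ms^2$. If $f_\rho=f_\U$, then $\Ex(\W_0)=s^2/2$, and \eqref{interp} gives $\Lambda_\lambda\le\lambda+2s^2(M\lambda)^\alpha\le2\lambda^\alpha$ for $\lambda\le1$.

For the noisy problem, take $M=\lceil n^{1/(1+\alpha)}\rceil$ and labels in $\{\pm1\}$ with mean $f_\U(\x)$. Flipping one $\zeta_j$ changes the law of the sample by a Kullback--Leibler divergence of $\frac nMs\log\frac{1+s}{1-s}\le3ns^2/M\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. For the noiseless problem, take $M=2n$ and $y=f_\U(\x)$. The total variation distance is again at most $1/2$, because $\mathbf e_j$ is observed with probability at most $1/2$.

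In both cases, any rule misses the sign $\zeta_j$ with probability at least $1/4$, and its error at $\mathbf e_j$ is then at least $s$. Its expected excess risk, averaged over $\zeta$, is therefore at least $s^2/8$. Some $\zeta$ attains this bound.
\end{proof}

\end{document}
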